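# Optimal Quantized Phase Embeddings in Fixed Even Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately the $B$-bit phases of $M$ complex linear measurements can preserve all angles in $\mathbb R^N$ when the measurement matrix may be designed. The quantizer is uniform and the embedding distance is the average wrapped phase difference. For every fixed even $N\ge6$, the smallest worst-case error is

$$(2^BM)^{-\frac12-\frac1{2(N-1)}}+M^{-\frac12-\frac1{N-2}},$$

up to factors depending only on $N$. Thus one extra bit is worth doubling the number of measurements until $B$ reaches about $(\log_2M)/(N-2)$. Further bits gain only a constant factor. At a given total rate, multi-bit phases achieve a better error exponent than any binary embedding. The lower bound holds for all $N\ge3$, but we match it only for even $N\ge6$.

**Keywords:** Quantized angle embeddings, phase measurements, bit allocation, geometric discrepancy, Hopf fibration

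## 1. INTRODUCTION

An embedding that is stored or transmitted has a bit budget, which can be spent on more measurements or on finer quantization. Quantized phase embeddings, introduced by Boufounos [1], offer this choice for representing angles between signals. That work found the available error bounds too loose to guide the choice and compared allocations by simulation, using Gaussian matrices. Over the full range of angles, one bit per measurement did best.

In this paper we ask whether that outcome is a property of phases or of Gaussian matrices. Let $\epsilon^*(N,M,B)$ be the smallest worst-case angle error achievable with any complex $M\times N$ matrix. For even $N\ge6$ and all $M$ and $B$, we prove

$$\epsilon^*(N,M,B)\asymp(2^BM)^{-\frac12-\frac1{2(N-1)}}+M^{-\frac12-\frac1{N-2}},\tag{1}$$

with constants depending only on $N$. The best number of bits per measurement therefore grows logarithmically with the total rate.

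The reason is geometric. A $B$-bit phase reports the signs of $2^{B-1}$ real projections, whose directions lie on one great circle. These signs cost only $B$ bits, but their directions cannot be placed independently. We identify $\mathbb R^N$ with $\mathbb C^{N/2}$ and use complex-linear measurements, so that the circles are fibers of the Hopf fibration. The constraint then costs only a constant factor, until the spacing along the circles falls below the spacing between them.

The closest earlier result is due to Bilyk and Lacey [2], who determined the optimal error of binary embeddings within a factor $\sqrt{\log M}$. As in their work, the dimension is fixed and the number of measurements grows. We know of no earlier sharp trade-off for designed phase measurements.

Section 2 reviews background and sets notation. Section 3 proves the two bounds in (1). Section 4 derives the optimal bit allocation, and Section 5 discusses the scope of the results.

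## 2. BACKGROUND

### 2.1 Phase Embeddings

Let $S$ be the unit sphere of $\mathbb R^N$, with uniform probability measure $\sigma$, and let $d_\angle(x,x')=\frac1\pi\arccos(x\cdot x')$. Throughout, $c,C,C_0,\dots$ are positive constants depending only on $N$, and $\|\cdot\|$ is the Euclidean norm.

For $B\ge1$, put $n=2^{B-1}$. The quantizer $Q$ maps each of the $2n$ arcs $[l\pi/n,(l+1)\pi/n)$ to its midpoint. We allow $B=n=\infty$, meaning no quantization, and set $\angle0=0$. For $A\in\mathbb C^{M\times N}$, the embedding distance of [1] is

$$d_E(x,x')=\frac1M\sum_{m=1}^M\rho_B\big((Ax)_m,(Ax')_m\big),\qquad \rho_B(z,z')=\frac1\pi\Big|\angle e^{\mathrm i(Q(\angle z)-Q(\angle z'))}\Big|.$$

We study

$$\epsilon^*(N,M,B)=\inf_A\ \sup_{x,x'\in S}|d_E(x,x')-d_\angle(x,x')|.$$

### 2.2 Binary Embeddings and Discrepancy

Binary embeddings [3,4] rest on the identity

$$d_\angle(x,x')=\int w_{x,x'}\,d\sigma,\qquad w_{x,x'}(p)=\tfrac12\big(1-\operatorname{sign}(p\cdot x)\operatorname{sign}(p\cdot x')\big).\tag{2}$$

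Designing one amounts to approximating $\sigma$ by a finite set. The best error with $M$ signs lies between $cM^{-1/2-1/(2N-2)}$ and $C\sqrt{\log M}$ times this quantity [2,5].

Approximation of measures by curves is studied in [6]. Bilyk and Brauchart [7] bound the spherical cap discrepancy of curves from below, with the exponent of the second term of (1). Our lower bound adapts their argument. Hopf fibers have been used to construct cubature formulas [8] and design curves [9].

Our upper bound uses repeated halving, partial coloring and chaining. Matoušek used these methods to remove logarithmic factors for half-spaces and zonotopes [10,11], and Smirnov recently removed the logarithm for planar triangles [12]. The additional difficulties here are that $n$ hyperplanes must be selected together and that the phase is singular where a projection vanishes.

### 2.3 Two Tools

The first tool is the partial coloring theorem of Lovett and Meka [13], with its approximation parameter sent to zero by compactness.

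**Lemma 2.1.** *Let $\chi\in[-1,1]^I$. Let finitely many vectors $v_s\in\mathbb R^I$ have thresholds $\lambda_s\ge0$ with $\sum_se^{-\lambda_s^2/16}\le|I|/16$. Then some $\chi'\in[-1,1]^I$ has at least half its coordinates equal to $\pm1$ and satisfies $|v_s\cdot(\chi'-\chi)|\le\lambda_s\|v_s\|$ for all $s$.*

The second is a form of Dudley's covering bound [14]. Consider vectors indexed by $\xi\in\mathbb R^{2N}$, with coordinates

$$v_i(\xi)=\int\phi_{i,t}(\xi)\,d\nu_i(t).\tag{3}$$

Here $\nu_i$ is a positive measure of mass $e_i$, and $\phi_{i,t}(\xi)\in[-1,1]$ is determined by the signs of at most five polynomials in $\xi$ of degree at most two.

Draw $(i,t)$ with probability $e_i\,d\nu_i(t)/\|e\|^2$. By Cauchy–Schwarz, if $\|v(\xi)-v(\xi')\|>r\|e\|$, the two sign patterns differ with probability at least $r^2/4$. Given $T$ pairwise separated vectors, some choice of $s=\lceil8r^{-2}\log T\rceil$ draws therefore distinguishes them all. But $5s$ quadratics have at most $(Cs)^q$ sign patterns, where $q$ is the dimension of the space of quadratics. Hence $T\le Cr^{-4q}$.

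**Lemma 2.2.** *There is $D=D(N)\ge2$ such that, for $0<r\le1$, the vectors (3) are covered by $Cr^{-D}$ balls of radius $r\|e\|$.*

## 3. DESIGNED PHASE EMBEDDINGS

### 3.1 Limits of Phase Embeddings

The quantizer boundaries form $n$ lines $\Lambda_l=e^{\mathrm i\pi l/n}\mathbb R$. Let $s_l(z)=\operatorname{sign}\operatorname{Im}(e^{-\mathrm i\pi l/n}z)$. The circular distance between two quantizer arcs counts the lines separating them. So, for $z,z'$ off these lines,

$$\rho_B(z,z')=\frac1{2n}\sum_{l=0}^{n-1}\big(1-s_l(z)s_l(z')\big).\tag{4}$$

For $B=\infty$ the same holds with an average over all lines through the origin.

It follows that each nonzero row of $A$ contributes $\int w_{x,x'}\,d\mu_m$ for almost every pair $(x,x')$. Here $\mu_m$ is a probability measure supported on a great circle, and on at most $n$ points of it when $B$ is finite. If the row is a complex multiple of a real vector, $\mu_m$ is a point mass.

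Let $\mu=M^{-1}\sum_m\mu_m$, summed over the nonzero rows, and let $\epsilon$ be the worst-case error of $A$. We may assume $\mu(S)\ge1/2$, since otherwise antipodal signals give $\epsilon\ge1/2$.

Define the scale

$$\delta=\delta(M,B)=\max\{(Mn)^{-1/(N-1)},\,M^{-1/(N-2)}\}.$$

Then $\delta^{N/2}$ is comparable to the right side of (1), and

$$M\min\{n,1/\delta\}\,\delta^{N-1}=1.\tag{5}$$

Averaging over independent uniform $x,x'$ gives, as in [2],

$$\mathbb E\,w_{x,x'}(p)w_{x,x'}(q)=\tfrac14+\pi^{-2}\arcsin^2(p\cdot q).$$

We expand $\arcsin^2t=\sum_{r\ge1}b_rt^{2r}$, where $b_r=2^{2r-1}/\big(r^2\binom{2r}r\big)\ge cr^{-3/2}$. By (2),

$$\epsilon^2\ge c\sum_{r\ge1}r^{-3/2}I_r(\mu-\sigma),\qquad I_r(\nu)=\iint(p\cdot q)^{2r}d\nu\,d\nu=\Big\|\int p^{\otimes2r}d\nu\Big\|^2\ge0.\tag{6}$$

Rotation invariance and $\mu(S)\le1$ give $I_r(\mu-\sigma)\ge I_r(\mu)-I_r(\sigma)$. Also $I_r(\sigma)\le Cr^{-(N-1)/2}$.

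A great circle splits into at most $8\sqrt r$ arcs, within each of which $(p\cdot q)^{2r}\ge1/4$. Apply Cauchy–Schwarz to the masses of these arcs, or to the $n$ atoms, and discard cross terms between different rows. This gives

$$I_r(\mu)\ge\frac{c}{M\min\{n,\sqrt r\}}.$$

Now take $r$ between $K^2\delta^{-2}$ and $4K^2\delta^{-2}$, with $K\ge1$. By (5),

$$I_r(\mu-\sigma)\ge\big(cK^{-1}-CK^{-(N-1)}\big)\delta^{N-1}.$$

For $N\ge3$, a large constant $K$ makes the coefficient positive. Summing (6) over this range gives $\epsilon^2\ge c\delta^N$.

**Theorem 3.1.** *For every $N\ge3$, $M\ge1$ and $B\in\{1,2,\dots,\infty\}$,*

$$\epsilon^*(N,M,B)\ge c\,\delta(M,B)^{N/2}.$$

### 3.2 Complex-linear Measurements

For the rest of Section 3, let $N=2k\ge6$ and identify $\mathbb R^N$ with $\mathbb C^k$. Until Section 3.5, $B$ is finite.

Each $a\in S$ defines a row of $A$ through the Hermitian product $x\mapsto\langle x,a\rangle$. Write

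$$f_{x,x'}(a)=\rho_B(\langle x,a\rangle,\langle x',a\rangle).$$

The hyperplanes in (4) have normals $\mathrm ie^{\mathrm i\pi l/n}a$, and each is uniform when $a$ is. Hence $\int f_{x,x'}\,d\sigma=d_\angle(x,x')$.

Let $\Gamma$ be the group of $2n$-th roots of unity. Apart from vanishing projections, $f_{x,x'}(a)$ is unchanged when an element of $\Gamma$ multiplies $a$, or multiplies both signals. We may therefore choose the rows in the fundamental domain $X=\bigcup_{q=1}^kX_q$, where

$$X_q=\{a\in S:\ |a_q|=\max_j|a_j|,\ 0\le\angle a_q<\pi/n\}.$$

We give $X$ the probability measure $\sigma_X=2n\,\sigma|_X$.

We need nested partitions of $X$. Parametrize $X_1$ by $a=e^{\mathrm i\theta}(1,v)/\sqrt{1+\|v\|^2}$, with $v$ in the unit polydisc. The density in these coordinates is proportional to $(1+\|v\|^2)^{-k}$. Replace each disc by a square using a bi-Lipschitz map. We obtain a Lipschitz parametrization by the box $[0,1]^{N-2}\times[0,1/n]$, with density within constant factors of uniform. The other $X_q$ are treated in the same way.

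Repeatedly cut each box across a longest side into two boxes of equal measure. Each piece retains a constant fraction of the side that was cut. Thus, if a box has longest side $h$, every side that has ever been cut has length at least $ch$. Its volume is then at least $ch^{N-2}\min\{h,1/n\}$. When there are $m$ cells in total, this volume is at most $C/(mn)$, so $h\le C\delta(m,B)$.

**Lemma 3.2.** *For each $m=k2^t$, the set $X$ has a partition into $m$ cells of $\sigma_X$-measure $1/m$ and diameter at most $C_0\delta(m,B)$. Each cell is the union of two cells of the next partition.*

### 3.3 Covering Estimates

Fix $m=k2^t\ge n^{N-2}$ and put

$$\delta=(mn)^{-1/(N-1)},\qquad\gamma=\delta/n,\qquad\tau=\sqrt{m\gamma}=m\delta^{N/2}.$$

Note that $n\delta\le1$ and $\sqrt m\,\delta\le\tau$.

Suppose cell $i$ contains two points $a_i,\tilde a_i$. We want to discard one from each cell while changing the average of $f_{x,x'}$ by only $O(\tau/m)$. We consider *generic* pairs $(x,x')$, whose projections on these points avoid all the lines $\Lambda_l$.

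We will repeatedly compare sums with integrals. If $F^+$ is $\Gamma$-invariant and $F(a)\le F^+(a')$ whenever $\|a-a'\|\le C_0\delta$, then

$$\sum_iF(a_i)\le m\int F^+d\sigma.\tag{7}$$

Write $z_i=\langle x,a_i\rangle$, $\tilde z_i=\langle x,\tilde a_i\rangle$ and $z_i'=\langle x',a_i\rangle$, and set

$$u_i(x,x')=\rho_B(z_i,z_i')-\rho_B(\tilde z_i,z_i')=\frac1n\sum_l\frac{s_l(\tilde z_i)-s_l(z_i)}2\,s_l(z_i').\tag{8}$$

Let $\tilde u_i$ be the same expression with $a_i$ and $\tilde a_i$ exchanged. Then

$$f_{x,x'}(a_i)-f_{x,x'}(\tilde a_i)=u_i(x,x')-\tilde u_i(x',x).\tag{9}$$

We split these vectors according to the size of the projection. Let $n=2^b$. Partition $\mathbb C$ into regions $\Omega_0,\dots,\Omega_b$ using the circles of radii $2\delta,4\delta,\dots,2^b\delta$. Thus $\Omega_j=\{2^j\delta\le|z|<2^{j+1}\delta\}$ for $0<j<b$, and $\Omega_0=\mathbb C$ if $b=0$.

Let $U_j$ be the finite set of vectors $\big(u_i(x,x')\mathbf 1[z_i\in\Omega_j]\big)_i$, over generic pairs. Assign it the weight

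$$\kappa_j=\max\{2^{-j},2^{j-b}\}.$$

Define $\tilde U_j$ in the same way from $\tilde u$. We now establish three estimates for $U=U_j$ and $\kappa=\kappa_j$. By symmetry they also hold for $\tilde U_j$.

- **(a)** Every $u\in U$ has $\|u\|\le C\tau$. For $0<r\le1$, $U$ is covered by $Cmr^{-D}$ balls of radius $r\tau$.
- **(b)** $U$ is covered by $Cm\kappa$ balls of radius $C\kappa^{1/D}\tau$.
- **(c)** If $I$ is a nonempty set of $\alpha m$ coordinates, the restriction of $U$ to $I$ is covered by a ball about the origin and at most $Cm\alpha^{6/5}$ other balls, all of radius $C\alpha^{1/(5D+20)}\tau$.

**Proof of (a).** For a constant $K\ge1$, let $E_K(z)$ be the fraction of the lines $\Lambda_l$ within distance $K\delta$ of $z$. Set

$$g_K(z)=E_K(z)^2\,\mathbf 1[\operatorname{dist}(z,\Omega_j)\le K\delta].$$

This function is $\Gamma$-invariant and at most one. Moreover, $g_K(z)\le g_{K+K'}(z')$ whenever $|z-z'|\le K'\delta$.

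Since $E_K(z)\le C(\delta/|z|+1/n)$, we have $E_K\le C2^{-j}$ on the support of $g_K$. The integral of $E_K$ over a centered disc of radius $h$ is at most $4K\delta h$. Take $h=C2^j\delta$ when $j<b$, and $h=1$ when $j=b$. As $\delta^2\le\gamma$, both cases give

$$\int_{|z|\le1}g_K\le C\gamma.\tag{10}$$

For $y\in S$ and uniform $a$, the variable $\langle y,a\rangle$ has bounded density. Thus (7) and (10) give

$$\sum_ig_K(\langle y,a_i\rangle)\le C\tau^2.\tag{11}$$

Choose a maximal set $Y\subset S$ whose $\Gamma$-orbits are $\delta$-separated. Distinct points of a single orbit are at distance at least $2/n\ge\delta$. The $\delta/2$-neighborhoods of the orbits are therefore disjoint, and each has measure at least $cn\delta^{N-1}=c/m$. In particular, $|Y|\le Cm$.

By $\Gamma$-invariance, $U$ is the union over $y\in Y$ of the subsets $U(y)$ obtained from $\|x-y\|\le\delta$. For such $x$, term $l$ of (8) vanishes unless $\langle y,a_i\rangle$ is within $K\delta$ of $\Lambda_l$, where $K=C_0+1$. The indicator of $z_i\in\Omega_j$ vanishes unless $\langle y,a_i\rangle$ is within $\delta$ of $\Omega_j$.

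Hence $U(y)$ has the form (3), with $\xi=(x,x')$ and $e_i^2=g_K(\langle y,a_i\rangle)$. Three of the polynomials give the signs in (8), and two describe $\Omega_j$. Lemma 2.2 and (11) prove (a).

**Proof of (b).** If $j=b$, or $2^j$ is below a large constant, then $\kappa\ge c$ and (a) suffices. Otherwise put $L=2^j\delta\le1$ and $h=2^{j/2}\delta$.

Choose $Y'\subset S$ so that every $x$ is within $h$ of $\zeta y$ for some $y\in Y'$ and $|\zeta|=1$. A volume argument allows

$$|Y'|\le Ch^{-(N-2)}=Cmn\delta\,2^{-j(N-2)/2}\le Cm\kappa^2.$$

Fix $y\in Y'$ and consider the signals $x$ it serves. Every index with $z_i\in\Omega_j$ belongs to

$$J=\{i:\ L/2\le|\langle y,a_i\rangle|\le3L\},$$

and $|J|\le CmL^2$ by (7). For $i\in J$ put $\eta_i=\angle\big(\langle y,\tilde a_i\rangle/\langle y,a_i\rangle\big)$, so that $|\eta_i|\le C\delta/L$.

If $z_i\in\Omega_j$, then

$$\left|\frac{\langle x,\tilde a_i-a_i\rangle}{\langle x,a_i\rangle}-\frac{\langle\zeta y,\tilde a_i-a_i\rangle}{\langle\zeta y,a_i\rangle}\right|\le\frac{C\delta h}{L^2},$$

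and both fractions have modulus at most $1/2$. Thus $\angle(\tilde z_i/z_i)=\eta_i+O(\delta h/L^2)$. Since $|\rho_B-\rho_\infty|\le1/n$, we get

$$u_i=-\frac1\pi\int_0^{\eta_i}\operatorname{sign}\operatorname{Im}\big(e^{\mathrm it}z_i\overline{z_i'}\big)\,dt+O\Big(\frac1n+\frac{\delta h}{L^2}\Big),\tag{12}$$

because the main term equals $\rho_\infty(z_i,z_i')-\rho_\infty(e^{\mathrm i\eta_i}z_i,z_i')$.

The vector of remainders has norm at most

$$C\sqrt m\,L\Big(\frac1n+\frac{\delta h}{L^2}\Big)=C\sqrt m\,\delta\,(2^{j-b}+2^{-j/2})\le C\kappa^{1/2}\tau.$$

The main terms, multiplied by $\mathbf 1[z_i\in\Omega_j]$, have the form (3), since $\operatorname{Im}(e^{\mathrm it}z_i\overline{z_i'})$ is quadratic in $(x,x')$. Their masses satisfy $\|e\|\le C\sqrt{|J|}\,\delta/L\le C\tau$. Applying Lemma 2.2 with $r=\kappa^{1/D}$ for each $y\in Y'$ proves (b).

**Proof of (c).** Keep $K=C_0+1$ and $Y$ from (a), and put

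$$H(y)=\sum_{i\in I}g_K(\langle y,a_i\rangle),\qquad G(x)=\sum_{i\in I}g_{K+1}(\langle x,a_i\rangle).$$

On the $\delta/2$-neighborhood of the orbit of $y$ we have $G\ge H(y)$. Therefore

$$\sum_{y\in Y}H(y)^2\le Cm\int G^2d\sigma.\tag{13}$$

Let $d_{ii'}=(1-|\langle a_i,a_{i'}\rangle|^2)^{1/2}$, the distance from $a_{i'}$ to the complex line through $a_i$. Because $k\ge3$, the orthogonal projection of $\sigma$ onto $\mathbb C^2$ has bounded density. Hence $(\langle x,a_i\rangle,\langle x,a_{i'}\rangle)$ has density at most $C/d_{ii'}^2$. By (10), the $(i,i')$ term of $\int G^2d\sigma$ is at most

$$C\min\{\gamma,\ \gamma^2/d_{ii'}^2\}.$$

The $h$-neighborhood of a complex line has $\sigma$-measure at most $h^{N-2}$. By (7), at most $m(h+C_0\delta)^{N-2}$ indices $i'$ satisfy $d_{ii'}\le h$.

Fix $i$ and take $h=\alpha^{1/(N-2)}$. Sum separately over $d_{ii'}\le\delta$, over dyadic ranges between $\delta$ and $h$, and over the remaining $i'\in I$. The total is at most

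$$C\big(\gamma m\delta^{N-2}+\gamma^2mh^{N-4}+\gamma^2\alpha mh^{-2}\big)\le C\gamma^2m\,\alpha^{2/5}.$$

For the first term we used $n\delta\le1$ and $\delta^{N-1}\le1/m\le\alpha$, which give

$$\delta^{N-2}/\gamma\le\delta^{N-4}\le\alpha^{(N-4)/(N-1)}\le\alpha^{2/5}.$$

Summing over $i\in I$ yields $\int G^2d\sigma\le C\tau^4\alpha^{7/5}$.

By (13), at most $Cm\alpha^{7/5}r^{-4}$ points $y\in Y$ have $H(y)>r^2\tau^2$. For each of these, $U(y)$ is covered by $Cr^{-D}$ balls of radius $r\tau$. For every other $y$, the restriction of $U(y)$ to $I$ lies within $r\tau$ of the origin. Taking $r=\alpha^{1/(5D+20)}$ proves (c).

### 3.4 Halving a Design

We now construct signs $\chi\in\{-1,1\}^m$ that balance all the sets $U_j$ and $\tilde U_j$. Start from $\chi=0$. At each round, let $I$ be the set of coordinates not yet equal to $\pm1$, write $|I|=\alpha m$, and restrict all vectors to $I$.

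Consider one of the sets $U$, with weight $\kappa$, and put $\beta=\alpha\kappa$.

- If $\alpha\ge\kappa^{1/2}$, use (b). Here $m\kappa\le|I|\kappa^{1/2}$ and $\kappa\le\beta^{2/3}$.
- Otherwise use (c). Here $\alpha\le\beta^{1/3}$.

In either case, with $c_1=1/(15D+60)$, there is $T_0\subset U$ such that

$$|T_0|\le C|I|\beta^{c_1},$$

and $T_0\cup\{0\}$ is a net for $U$ of radius $r_0=C\beta^{c_1}\tau$.

Give the vectors of $T_0$ threshold zero if $\beta\le\beta_0$, and threshold $\lambda_0$ otherwise. Over all the sets $U$, the values $\beta$ lie in a geometric progression of ratio two, and each occurs at most four times. Choose the constant $\beta_0$ small and then $\lambda_0$ large. These vectors then contribute at most $|I|/32$ to the sum in Lemma 2.1. Their permitted error is at most $C\beta^{c_1}\tau$, since it is zero unless $\beta>\beta_0$.

For $\ell\ge1$, estimate (a) provides a net $T_\ell\subset U$ of radius $2^{-\ell}r_0$, with

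$$|T_\ell|\le Cm(2^\ell/\beta)^D.$$

Since $U$ is finite, we stop when $T_\ell=U$. Link each element of $T_\ell$ to a nearest element of the preceding net. The difference has norm at most $2^{1-\ell}r_0$, and we give it threshold

$$C_1\sqrt{\ell+\log(1/\beta)}.$$

For large $C_1$, the links at level $\ell$ contribute at most $2^{-\ell-8}m\beta=2^{-\ell-8}|I|\kappa$. The weights of all the sets sum to at most eight. So the links contribute at most $|I|/32$ in total, and Lemma 2.1 applies.

Each $u\in U$ is a sum of links and one element of $T_0\cup\{0\}$. The round therefore changes $\chi\cdot u$ by at most

$$C\beta^{c_1}\tau\sqrt{1+\log(1/\beta)}\le C\beta^{c_1/2}\tau.$$

Summed over all the sets $U$, this is at most $C\alpha^{c_1/2}\tau$. Each round at least halves $\alpha$, so the total over all rounds is at most $C\tau$. By (9),

$$\Big|\sum_i\chi_i\big(f_{x,x'}(a_i)-f_{x,x'}(\tilde a_i)\big)\Big|\le C\tau.$$

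Keep $a_i$ when $\chi_i=1$, and $\tilde a_i$ otherwise. The average of $f_{x,x'}$ changes by this sum divided by $2m$.

**Lemma 3.3.** *Let $m=k2^t\ge n^{N-2}$. Given two points in each of the $m$ cells, one can keep one point per cell so that the average of $f_{x,x'}$ changes by at most $C\delta(m,B)^{N/2}$, simultaneously for all generic pairs.*

### 3.5 Optimal Phase Embeddings

First suppose $m=k2^t\ge n^{N-2}$. Take a much finer partition, with $m'$ cells. Choose one point per cell so that any $k$ of the points are linearly independent over $\mathbb C$.

The function $f_{x,x'}$ is constant on each cell outside the $C_0\delta(m',B)$-neighborhoods of $2n$ hyperplanes. Its average over these points therefore converges uniformly to $d_\angle(x,x')$ as $m'\to\infty$. Apply Lemma 3.3 repeatedly until $m$ points remain. The errors form a geometric series, so for large $m'$,

$$|d_E(x,x')-d_\angle(x,x')|\le C\delta(m,B)^{N/2}\quad\text{for almost every }(x,x').\tag{14}$$

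Next suppose $n^{N-2}>m$, including $B=\infty$. Use the design for the largest $n_0=2^{B_0-1}$ with $n_0^{N-2}\le m$. Then $\delta(m,B_0)\le2\delta(m,B)$.

By (4), $\rho_B(z,z')$ is an average of $\rho_{B_0}(\zeta z,\zeta z')$ over unimodular numbers $\zeta$. Complex linearity gives $\zeta\langle x,a\rangle=\langle\zeta x,a\rangle$, and multiplication by $\zeta$ preserves angles. Thus (14) holds in this case too.

To pass to an arbitrary pair, note that each signal has at most $k-1$ vanishing projections. For finite $B$, multiplication by $e^{\mathrm it}$ with small $t>0$ moves every other projection into the interior of its quantizer arc. There are therefore arbitrarily close pairs that satisfy (14) and have the same quantized phases at all these other projections. For $B=\infty$, continuity serves the same purpose. The additional error is at most $2k/m\le C\delta(m,B)^{N/2}$.

Finally, write an arbitrary $M$ as a sum of distinct numbers $k2^t$ and a remainder less than $k$. Stack the corresponding designs, and choose the remaining rows arbitrarily. A block of size $m$ contributes at most $Cm\,\delta(m,B)^{N/2}$ to the unnormalized error. This is the maximum of two terms, each growing as a power of $m$ with exponent at least $1/4$. The sum over blocks is thus at most $CM\delta(M,B)^{N/2}$, which also absorbs the remaining rows. Together with Theorem 3.1, this proves our main result.

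**Theorem 3.4.** *Let $N\ge6$ be even. There are $c,C>0$, depending only on $N$, such that for all $M\ge1$ and $B\in\{1,2,\dots,\infty\}$,*

$$c\ \le\ \frac{\epsilon^*(N,M,B)}{(2^BM)^{-\frac12-\frac1{2(N-1)}}+M^{-\frac12-\frac1{N-2}}}\ \le\ C.$$

*For $B=\infty$ the first term in the denominator is zero. The upper bound is attained by measurements that are complex-linear on $\mathbb C^{N/2}$.*

## 4. RATE ALLOCATION RESULTS

Let $N\ge6$ be even. Inverting Theorem 3.4, the number of measurements needed for a small error $\epsilon$ is

$$M\asymp2^{-B}\epsilon^{-2+2/N}+\epsilon^{-2+4/N}.$$

Each extra bit halves the first term. The second takes over when $2^{-B}$ is about $\epsilon^{2/N}$. The phase resolution can therefore be much coarser than the desired angle accuracy.

Now fix the total rate, $MB\le R$. Choosing

$$B=\Big\lceil\frac{\log_2R}{N-2}\Big\rceil,\qquad M=\lfloor R/B\rfloor$$

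makes the second term of (1) dominant, with $M\asymp R/\log R$.

No other allocation improves on this by more than a constant factor. If $B\ge(\log_2R)/(2N-4)$, the second term of (1) already shows this. If $B$ is smaller, then $2^BM\le R^{(2N-3)/(2N-4)}$. The first term is then at least $R^{-\theta}$, where

$$\theta=\frac N{2(N-2)}\cdot\frac{2N-3}{2N-2}<\frac12+\frac1{N-2}.$$

**Corollary 4.1.** *For fixed even $N\ge6$ and $R\ge2$,*

$$\min_{MB\le R}\epsilon^*(N,M,B)\asymp\Big(\frac R{\log R}\Big)^{-\frac12-\frac1{N-2}}.$$

*With any fixed number of bits per measurement, the best error as $R\to\infty$ has the larger order $R^{-\frac12-\frac1{2(N-1)}}$.*

A separation persists in every dimension $N\ge4$. Let $N'$ be the least even integer at least $\max\{N,6\}$, and restrict a design for $\mathbb R^{N'}$ to a coordinate subspace. This gives error $O\big((R/\log R)^{-1/2-1/(N'-2)}\big)$. Since $N'-2<2(N-1)$, it beats the lower bound of Theorem 3.1 for every fixed $B$.

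Gaussian matrices behave differently. For two orthogonal signals their phases are independent and uniform, and a single value of $\rho_B$ has variance $1/12+1/(6n^2)$. The root-mean-square error is then at least $1/\sqrt{12M}$, however fine the quantizer. This is consistent with the simulations in [1], where extra bits brought little benefit over the full range of angles.

## 5. DISCUSSION

In fixed even dimension $N\ge6$, the trade-off between bits and measurements has a sharp answer once the matrix is included in the design. Up to a threshold, $M$ phases of $B$ bits are as accurate as $2^{B-1}M$ freely placed signs, within a constant factor. Beyond it, accuracy is limited by how well $M$ great circles can fill the sphere.

These are high-accuracy results. We have not tracked the dependence of the constants on $N$, and the gain over $M^{-1/2}$ becomes substantial only when $M$ is exponential in $N$. Optimality is among phase measurements with the uniform quantizer and the distance $d_E$, and does not extend to arbitrary encodings.

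Our bounds do not match in general for odd $N$ or for $N=4$. In odd dimension there is no complex structure, and we do not know how much of the loss from adding a coordinate is necessary. For $N=4$ the Hopf fibration is available, but the proof of estimate (c) gives no decay in $\alpha$. Determining the optimal error in these cases remains open.
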